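# Convergence Time of Quantized Consensus: The Exact Order over Static Networks and a Sharper Bound over Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case expected convergence time of quantized consensus on every fixed connected network, for initial opinions of bounded range. It has the order of the sum of two classical quantities: the time of linear averaging and the coalescence time of random walks. This holds for the unbiased protocol and for arbitrary edge probabilities. For a predetermined sequence of connected networks on $n$ nodes and initial range $K$, we prove the bound $O(K(H+\lambda^{-1}\ln n))$, where $H$ is the largest hitting time and $\lambda$ the smallest spectral gap in the sequence. For the unbiased protocol with bounded range, this gives $O(nm_{\max}D_{\max}\ln n)$, where $m_{\max}$ and $D_{\max}$ are the largest number of edges and the largest diameter. That order is attained.

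## I. Introduction

Agents with limited memory often have to average integer values. In the quantized consensus dynamics of Kashyap, Başar and Srikant [2], a random edge is selected at each step, and the endpoint with the larger value passes one unit to the other. The values eventually differ by at most one. The question is how the time this takes depends on the network.

Etesami and Başar [1] studied the unbiased protocol, in which all edges are equally likely. Treating the initial range as a constant, they bounded the time to one nontrivial update by a hitting time $H$. This gives convergence in $O(H\ln n)=O(nmD\ln n)$ steps on a fixed graph with $n$ nodes, $m$ edges and diameter $D$. For time-varying graphs other than stars and double stars, they proved $O(n^2m_{\max}D_{\max}\ln^2n)$, improving on [3]. The later paper [5] quotes that bound with one factor of $n$ removed, and proves $O(n^2\ln^2 n)$ for Metropolis rates in continuous time. A different protocol on fixed graphs is analyzed in [4].

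Related results cover particular graphs or particular inputs. The bounds in [6], [7] for two-species annihilation require a margin between the species, whereas the decisive case here has none. Balanced annihilation of independently moving particles on expanders is treated in [8]. For coalescing walks, the bound $O(H)$ is due to Oliveira [9] on fixed networks and to Shimizu and Shiraga [10] on dynamic ones.

This paper has two main results.

- On every fixed connected network, for bounded initial range, the convergence time is $\Theta(t_{\rm avg}+t_{\rm coal})$ (Theorem 1). Here $t_{\rm avg}$ is a linear averaging time and $t_{\rm coal}$ is the coalescence time. Neither term can be dropped.
- On every predetermined sequence of connected networks, for initial range $K$, it is $O(K(H+\lambda^{-1}\ln n))$ (Theorem 2). The logarithm multiplies only the relaxation time $\lambda^{-1}\le H$. No connected graph is excluded, and the bound improves on $O(H\ln n)$ even when the network is fixed.

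We make no claim that the dependence on $K$ is optimal.

Several ingredients come from earlier work. Doubling the rate of the edge between two walkers is the virtual process of [1], [4]. We use Liggett's comparison of exclusion with independent walks [11] and Gurvits's permanent inequality [12]. The exposure argument in Lemma 6 follows an idea of Kleitman and Winston [13]. Successive halving of the number of particles appears in [9], products of killed symmetric matrices in [5], [10], and the use of eigenvalues of small sets in [14].

Section II describes the model and its random walk interpretation. Section III treats static networks and Section IV time-varying ones. Section V concludes. Appendix I proves a comparison lemma, and Appendix II contains examples.

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. "Large $n$" means $n$ above an absolute constant. Norms use counting measure unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The indicator of a set $A$ is $1_A$, and $\Pi=\mathbf 1\mathbf 1^T/n$.

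## II. Quantized Consensus

### A. Model

A *network* on a set $V$ of $n\ge2$ agents is a connected graph with edge weights $p_e>0$ satisfying $\sum_ep_e\le1$. At each step, edge $e$ is selected with probability $p_e$, and with the remaining probability nothing happens. If $\{u,v\}$ is selected, the integer opinions change by
$$(x_u,x_v)\mapsto\big(x_u-\operatorname{sgn}(x_u-x_v),\ x_v+\operatorname{sgn}(x_u-x_v)\big).\tag{1}$$
The *unbiased* protocol has $p_e=1/m$. The *range* of $x$ is $\max x-\min x$, and consensus means range at most one. For an integer $K\geq 2$, let $T_K$ be the largest expected time to consensus over profiles of range at most $K$.

Let $L$ be the Laplacian with weights $p_e$, and let $\lambda$ be its smallest positive eigenvalue. Put $P_t=e^{-tL}$ and $E_t=P_t-\Pi$. A *walk* is the continuous-time chain with kernel $P_t$. We use four time parameters:

- $H$ is the largest expected hitting time of a walk. It equals that of the discrete chain $I-L$, denoted $H_{\mathcal Z}$ in [1].
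- $M$ is the largest expected meeting time of two independent walks.
- $t_{\rm coal}$ is the expected time for walks started at all vertices, moving independently and merging when they meet, to become one.
- $t_{\rm avg}=\min\{t:\|E_t\|_{\infty\to1}\le\frac12\}$. This is the time that $\dot y=-Ly$ needs to bring the total absolute deviation from the mean down to $\frac12$, from every $y\in[-1,1]^V$.

### B. Relevant results on expected convergence time

The expected hitting time of $v$ from $u$ is $n(L^+_{vv}-L^+_{uv})$, where $L^+$ is the pseudoinverse. Averaging over $u$, and using $\operatorname{tr}L\le2$ and $\operatorname{tr}L\cdot\operatorname{tr}L^+\ge(n-1)^2$, gives
$$L^+_{vv}\le H/n,\qquad H\ge\operatorname{tr}L^+\ge\max\{1/\lambda,\ n/4\}.\tag{2}$$
For the unbiased protocol, the commute time of two vertices is $nm$ times their effective resistance in the unweighted graph. Hence $H\le nmD$.

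Call a profile *balanced* if it equals $1_A-1_B$ for disjoint sets with $|A|=|B|$. For such a profile, consensus means $x=0$. Let $T^*$ be the largest expected convergence time over balanced profiles.

**Lemma 1.** *For $K\ge2$, we have $T^*\le T_K\le(K-1)T^*$. The same holds for time-varying networks when both quantities are maximized over starting times.*

*Proof.* The first inequality is immediate. Rule (1) preserves the coordinatewise order and commutes with negation and with adding constants. Suppose $x$ has maximum $b$ and minimum $a\le b-2$. After negation if necessary, $A=\{x=b\}$ is no larger than $\{x=a\}$. Choose $B\subseteq\{x=a\}$ with $|B|=|A|$. Then $x\le b-1+1_A-1_B$.

Run both profiles with the same edges. When the second converges, $\max x\le b-1$. The minimum of $x$ never decreases, so the range has dropped. This is needed at most $K-1$ times. ∎

### C. Random walk interpretation

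On a fixed network, performing the steps at the times of a rate-one Poisson process leaves expected times unchanged. Place a token on each vertex. Let edge $e$ have *contacts* at rate $2p_e$, and let each contact independently be a *swap* of the two tokens with probability $\frac12$. This is the *stirring process*. Each token performs a walk. We write $S_t$ for the set of positions at time $t$ of the tokens started in $S$.

Start with an even number of *live* tokens, and consider two rules. Removed tokens keep moving but are no longer live.

- *Two-type process.* Half of the live tokens are positive and half negative. Two live tokens of opposite signs are removed when they swap. This is the dynamics (1) from a balanced profile, so its worst-case expected extinction time is $T^*$.
- *One-type process.* Two live tokens are removed at any contact between them. The live set has the law of independent walks that annihilate on meeting, since the transition rates agree. Let $T^\circ$ be its worst-case expected extinction time.

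Both processes have the following properties.

**(R1)** Tokens are removed only in pairs, at a contact between the two.

**(R2)** At every time, the live tokens can be split into two equal halves between which no swap has occurred.

**Lemma 2.** *Both $T^*$ and $T^\circ$ lie in $[M,nM]$, and $T^\circ\le t_{\rm coal}\le2T^\circ$.*

*Proof.* The first contact time of two tokens has the law of the meeting time of independent walks. This gives the lower bound $M$. It also shows that two given tokens swap within expected time $2M$. Each of the at most $n/2$ removals therefore takes expected time at most $2M$.

The last claim is the classical parity coupling. For a set $S$ of even size, the coalescing clusters that contain an odd number of walks started in $S$ form the one-type process. It is extinct once a single cluster remains. Conversely, if $S$ is a uniformly random even set and at least two clusters remain, it is alive with probability at least $\frac12$. ∎

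For disjoint sets $A,B$, let $u_t(A,B)$ be the probability that no token from $A$ swaps with a token from $B$ during $[0,t]$. Let $\tilde u_t(A,B)$ be the probability that, for independent walks, no walk from $A$ meets a walk from $B$ during $[0,t]$.

**Lemma 3.** *For all sets $S,U$, all $S'$ with $|S'|=|S|$, and all disjoint $A,B$:*

*(a) $\mathbb P(S_t\subseteq U)=\mathbb P(S\subseteq U_t)\le\prod_{v\in S}(P_t1_U)(v)$;*

*(b) $\mathbb P(S_t=S')\le e^{|S|}\operatorname{per}\big(P_t(u,v)\big)_{u\in S,\,v\in S'}$;*

*(c) $u_t(A,B)^2\le\tilde u_t(A,B)$.*

The proof is in Appendix I.

## III. Main Results for Static Networks

We first outline the argument. We define a scale $s_j$ at which a constant fraction of $j$ stationary walks meet one another. When about $j$ live tokens are well spread, both removal processes need time of order $s_j$ to halve their number, up to a mixing cost. Removals may destroy the spread. We show that it is restored in time of order
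$$\sigma=t_{\rm avg}/\ln n,$$
so the mixing costs of all halvings add up to $O(t_{\rm avg})$. This gives $T^*+t_{\rm avg}\asymp T^\circ+t_{\rm avg}$. A separate argument shows that $t_{\rm avg}\lesssim T^*$.

### A. Keeping the tokens spread out

The relaxation time can be much larger than $\sigma$, but the responsible eigenvectors are concentrated on few vertices.

**Lemma 4.** *There is a set $X\subseteq V$ with $|X|\le n^{3/4}$ such that, for every $t\ge 0$ and every $h$ vanishing on $X$,*
$$\|E_th\|\le\big(e^{-t/(16\sigma)}+n^{-3/32}\big)\|h\|.$$

*Proof.* Put $E=E_{t_{\rm avg}}$. Averaging $\langle\xi,E\xi\rangle\le\frac12$ over sign vectors $\xi$ gives $\operatorname{tr}E\le\frac12$. Let $F$ be the projection onto the eigenspaces of $L$ with eigenvalues in $(0,1/(16\sigma)]$. On the range of $F$, the eigenvalues of $E$ are at least $n^{-1/16}$. Thus $\operatorname{tr}F\le n^{1/16}$, and $X=\{v:F_{vv}>n^{-1/2}\}$ has the required size.

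A unit vector $\phi$ in the range of $F$ equals $Eg$ for some $g$ with $\|g\|_\infty\le\|g\|\le n^{1/16}$. Hence $\|\phi\|_1\le n^{1/16}$. Outside $X$ we have $|\phi(v)|\le F_{vv}^{1/2}\le n^{-1/4}$, so $\sum_{v\notin X}\phi(v)^2\le n^{-3/16}$. It follows that $\|Fh\|\le n^{-3/32}\|h\|$. Finally, $\|E_th\|\le\|Fh\|+e^{-t/(16\sigma)}\|h\|$. ∎

**Definition 1.** For a random set $S\subseteq V$, let $\rho_i(v_1,\dots,v_i)$ be the probability that $v_1,\dots,v_i$ are distinct members of $S$. We call $S$ *$\kappa$-spread* if $\|\rho_i\|\le(\kappa/\sqrt n)^i$ for every $i\ge1$.

Any random subset of a $\kappa$-spread set is $\kappa$-spread, however it is chosen. By the Cauchy–Schwarz inequality, every $g:V^i\to[0,\infty)$ satisfies
$$\sum_v\rho_i(v)g(v)\le\kappa^i\Big(n^{-i}\sum_vg(v)^2\Big)^{1/2}.\tag{3}$$
In particular,
$$\mathbb E|S\cap X|\le\kappa n^{-1/8}.\tag{4}$$
In Lemmas 5 and 6, the stirring is independent of the initial set $S$.

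**Lemma 5.** *For each $R\ge1$ there are $C_R\ge1$ and $n_R$ with the following property. Let $n\ge n_R$, and let $S$ be $Rk$-spread, with $|S|\le k$ and $S\cap X=\emptyset$ almost surely. Then $S_t$ is $6k$-spread for every $t\ge C_R\sigma$.*

*Proof.* Choose the constants so that the factor in Lemma 4 is at most $1/R$. By Lemma 3(b), the $i$th correlation function of $S_t$ is pointwise at most $e^iP_t^{\otimes i}\rho_i$.

Expand $P_t=\Pi+E_t$ in each coordinate, and consider a term with $r$ factors $E_t$. Summing $\rho_i$ over the other $i-r$ coordinates gives a nonnegative function bounded by $k^{i-r}\rho_r$, where $\rho_0=1$. This function vanishes if any coordinate lies in $X$. The term therefore has norm at most
$$(k/\sqrt n)^{i-r}R^{-r}\|\rho_r\|\le(k/\sqrt n)^i.$$
There are $2^i$ terms, and $2e<6$. ∎

### B. The time scale of one halving

**Definition 2.** Let $\omega,\omega'$ be independent stationary walks, with path law $\mu$. Put $\alpha=10^{-24}$ and
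$$\eta_j(t)=\inf_{\mathcal U}\Big\{\mu(\mathcal U)+j\,\mathbb P\big(\omega,\omega'\notin\mathcal U\text{ and they meet during }[0,t]\big)\Big\},$$
where $\mathcal U$ ranges over measurable sets of paths. Define $s_j=\inf\{t\ge0:\eta_j(t)\ge\alpha\}$.

The function $\eta_j(t)$ is nondecreasing in $j$ and $t$. The two walks meet by time $2M$ with probability at least $\frac12$, so $\eta_1(2M)\ge\frac18$. Consequently,
$$2M\ge s_1\ge s_2\ge\cdots.\tag{5}$$

**Lemma 6.** *There is an absolute constant $C_*$ such that the following hold for large $n$, every $j\ge1$, and every $200j$-spread set $S$.*

*(a) With probability at least $1-20^{-j}$, every two disjoint sets of $j$ tokens from $S$ have a swap between them by time $C_*(s_j+\sigma)$.*

*(b) If $t<s_j$, then with probability at least $1-2^{-j}$ there are no $2j$ disjoint pairs of tokens from $S$ such that each pair has a contact during $[0,t]$.*

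*Proof.* (a) Let $q$ be the probability that two groups of $j$ independent stationary walks have no meeting between the groups by the stated time. By a union bound, (3) and Lemma 3(c), the failure probability is at most
$$\frac{(200j)^{2j}}{j!^2}\sqrt q\le(200e)^{2j}\sqrt q.\tag{6}$$

Let $J_0$ be a large integer. Take $J_0$ time windows of length $s_j+\sigma$, separated by gaps of length $g=16\sigma\ln(3J_0)$. For $f,h:V\to[0,1]$ and $t\ge g$, split $h$ along $X$ and apply Lemma 4. For large $n$ this gives
$$n^{-1}|\langle f,E_th\rangle|\le\frac1{3J_0}+n^{-3/32}+n^{-1/8}\le\frac1{J_0}.$$
By the Markov property, events determined by a stationary walk in two different windows have covariance at most $1/J_0$. Given one such event per window, the number $W$ that occur has variance at most $2J_0$. Hence
$$\mathbb EW\ge y>0\quad\Longrightarrow\quad\mathbb P(W<y/2)\le8J_0/y^2.\tag{7}$$

Reveal the paths of the first group one at a time. Let $\mathcal N_b$ be the set of paths that meet an already revealed path in window $b$, and put $Y=\sum_b\mu(\mathcal N_b)$. Let $\mathcal U_b$ be the set of paths which, if revealed next, would increase $\mu(\mathcal N_b)$ by at least $\alpha/(4j)$. Both sets are determined by window $b$. Using $\mathcal N_b\cup\mathcal U_b$ in Definition 2, after a time shift, gives
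$$\alpha\le\mu(\mathcal N_b)+\mu(\mathcal U_b)+\alpha/4.$$

So long as $Y\le\alpha J_0/4$, we therefore have $\sum_b\mu(\mathcal U_b)\ge\alpha J_0/2$. By (7), the next path then increases $Y$ by at least $\alpha^2J_0/(16j)$, except with conditional probability at most $32/(\alpha^2J_0)$. Unless at least $j/2$ of these exceptions occur, the final value of $Y$ is at least $\alpha^2J_0/32$. In that case, by (7) again, each path of the second group avoids all the sets $\mathcal N_b$ with probability at most $2^{13}/(\alpha^4J_0)$. Thus
$$q\le2^j\Big(\frac{32}{\alpha^2J_0}\Big)^{j/2}+\Big(\frac{2^{13}}{\alpha^4J_0}\Big)^j.$$
A sufficiently large absolute $J_0$ makes (6) at most $20^{-j}$. The windows and gaps have total length $O(s_j+\sigma)$.

(b) Run the one-type process from $S$. The pairs it removes form a maximal matching in the graph of contacts. If that graph has $2j$ disjoint edges, at least $j$ pairs are removed. By the description of the one-type process, it suffices to bound the probability that independent walks started from $S$ contain $j$ disjoint meeting pairs. By (3), this probability is at most
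$$\frac{(200j)^{2j}}{(2j)!}\sqrt{q'}\le(100e)^{2j}\sqrt{q'},$$
where $q'$ is the probability that $2j$ independent stationary walks can be divided into $j$ pairs that meet during $[0,t]$.

Choose $\mathcal U$ witnessing $\eta_j(t)<\alpha$, and put $r=\lceil j/2\rceil$. On the event defining $q'$, either $r$ walks lie in $\mathcal U$, or $r$ disjoint meeting pairs lie outside $\mathcal U$. Hence
$$q'\le4^j\alpha^r+\frac{(2j^2)^r}{r!}\Big(\frac\alpha j\Big)^r\le2(16\alpha)^{j/2}.$$
Our choice of $\alpha$ gives the claim. ∎

### C. Summing over the halvings

Put $\Sigma=\sum_{i\ge0:\,2^i\le n}s_{2^i}$.

**Lemma 7.** *For large $n$, and for $T=T^*$ or $T=T^\circ$, we have $T+t_{\rm avg}\asymp\Sigma+t_{\rm avg}$.*

*Proof.* Throughout, $k$ ranges over powers of two.

*Upper bound on $T$.* Start with a fixed set $S$ of $N_0\ge2$ live tokens. We describe an epoch of length $O(\Sigma+t_{\rm avg})$. During it some tokens are *marked*, which does not affect the dynamics.

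First run for time $7t_{\rm avg}$, and put $\rho=P_{7t_{\rm avg}}1_S$. The norm $\|\cdot\|_{\infty\to1}$ is submultiplicative, so $\|\rho-N_0/n\|_1\le2^{-7}$. Independently mark each token from $S$ with probability $(1-N_0/(n\rho(v)))_+$, where $v$ is its position. The expected number of marks is at most $2^{-7}$. By Lemma 3(a), the unmarked tokens from $S$ have $\rho_i\le(N_0/n)^i$. They are therefore $N_0$-spread.

Let $k_0$ be the least power of two with $k_0\ge N_0$. Run stages $k=k_0,k_0/2,\dots,2$. Stage $k$ lasts $C_{12}\sigma+C_*(s_j+\sigma)$, where $j=\lceil k/8\rceil$. Call it *successful* if it ends with at most $k/2$ live tokens.

At the start of stage $k$, let $S^{(k)}$ be the set of positions of the unmarked live tokens if all earlier stages were successful, and let it be empty otherwise. Then $|S^{(k)}|\le k$. Mark the tokens in $S^{(k)}\cap X$.

Inductively, $S^{(k)}$ is $12k$-spread. Indeed, by Lemma 5, the image of $S^{(k)}\setminus X$ is $6k$-spread at the end of the stage, and it contains $S^{(k/2)}$. This image is also $6k$-spread after the first $C_{12}\sigma$ time units, and we apply Lemma 6(a) to it at that moment. The failure probabilities of these applications sum to less than $\frac14$.

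By (4), the total number $Z$ of marks satisfies $\mathbb EZ\le2^{-7}+48N_0n^{-1/8}$. With probability at least $\frac12$, no application of Lemma 6(a) fails and $Z\le4\mathbb EZ$. Since $Z$ is an integer, on this event $Z\le200N_0n^{-1/8}$.

If all stages are successful, the process is extinct, because the number of live tokens is even. Otherwise, let the first unsuccessful stage $k$ end with $N>k/2$ live tokens. By (R2) and Lemma 6(a), one half of them contains at most $j-1$ unmarked tokens. Thus
$$N\le2(j-1+Z)\le k/4+2Z<N/2+2Z,$$
so $N<4Z$.

For large $n$, an epoch therefore leaves at most $N_0n^{-1/9}$ live tokens with probability at least $\frac12$. Nine consecutive epochs cause extinction with probability at least $2^{-9}$, from any initial state. This proves $T\lesssim\Sigma+t_{\rm avg}$.

*Lower bound on $T$.* Put
$$\ell_k=\tfrac12s_{k/16},\qquad J=\lceil3C_*\rceil+1,\qquad R=12J.$$
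Fix a power of two $k_1\ge64$ with $(J+2)\sum_{k\ge k_1}2^{-k/32}\le\frac14$. We claim that
$$\sum_{k_1\le k\le n^{1/9}}\ell_k\le2T+C_R\sigma\log_2n.\tag{8}$$
Let $k_0$ now be the largest $k$ in this sum with $\ell_k\ge C_R\sigma$. If there is none, (8) is immediate. By (5), $\ell_{k/2}\ge\ell_k\ge C_R\sigma$ for $k_1\le k\le k_0$.

Start from a uniformly random set of size $k_0$, which is $k_0$-spread. Write $N(t)$ for the number of live tokens, and set $t_{k_0}=0$. For $k=k_0,\dots,k_1$, let $t_{k/2}$ be the first of the times $t_k+b\ell_k$, $1\le b\le J$, at which $N\le k/2$. The construction *breaks down* at stage $k$ if there is no such time, or if a live token is in $X$ at time $t_k$. Let $S^{(k)}$ be the live set at $t_k$, or the empty set after an earlier breakdown.

Inductively, $S^{(k)}$ is $Rk$-spread. By the strong Markov property and Lemma 5, each of the $J$ images of $S^{(k)}\setminus X$ at the times $t_k+b\ell_k$ is $6k$-spread. The set $S^{(k/2)}$ is contained in one of these images, so its correlation functions are bounded by the sums of theirs. It is therefore $6Jk$-spread, and $6Jk=Rk/2$.

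We now use three estimates.

1. A first breakdown at stage $k$ has probability at most $Rkn^{-1/8}+20^{-k/16}$. This follows from (4), (R2), and Lemma 6(a) applied at time $t_k+\ell_k$ with $j=k/16$. Here $(J-1)\ell_k\ge C_*(s_j+\sigma)$.
2. Apply Lemma 6(b) with $j=k/32$ to each of the $J$ images. Outside an event of probability $J2^{-k/32}$, and in the absence of a breakdown, (R1) shows that fewer than $k/8$ tokens are removed in each interval $[t_k+b\ell_k,\ t_k+b\ell_k+\ell_{k/2}]$, $1\le b\le J$.
3. By Lemma 6(b) with $j=k_0/16$, we have $N(\ell_{k_0})>k_0/2$ except with probability $2^{-k_0/16}$.

The exceptional probabilities sum to at most $\frac14+2Rn^{1/9-1/8}$, which is at most $\frac12$ for large $n$.

Outside the exceptional events, $N(t_k+\ell_k)>k/2$ for every $k$ from $k_0$ down to $k_1$. To see the induction step, this inequality forces $t_{k/2}=t_k+b\ell_k$ with $b\ge2$. At the preceding inspection time there were more than $k/2$ live tokens. Two uses of estimate 2 give $N(t_{k/2})>3k/8$ and then $N(t_{k/2}+\ell_{k/2})>k/4$.

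The process thus survives for time $\sum_{k_1\le k\le k_0}\ell_k$ with probability at least $\frac12$, which proves (8).

The boundedly many terms $s_{2^i}$ with $2^i<k_1/16$ are each at most $2M\le2T$. Hence
$$\sum_{2^i\le n^{1/9}/16}s_{2^i}\lesssim T+t_{\rm avg}.$$
For large $n$, this sum contains at least a tenth of the terms of $\Sigma$, and by (5) they are the largest ones. So $\Sigma\lesssim T+t_{\rm avg}$. ∎

### D. Comparison with linear averaging

**Lemma 8.** *On every network, $t_{\rm avg}\lesssim T^*$.*

*Proof.* Put $t=2T^*$. We first show that
$$\|E_t1_A\|_1\le5\sqrt k\qquad\text{whenever }1\le k=|A|\le\sqrt n.\tag{9}$$
Note that $2k\le n$. Choose $B$ uniformly among the $k$-subsets of $V\setminus A$, independently of the stirring, and run the two-type process from $1_A-1_B$.

Fix $\phi:V\to[-1,1]$. Let $\xi_v(s)$ be the position of the token started at $v$, and let $\zeta_v$ be its removal time. On $[0,t]$, the process $W_v(s)=(P_{t-s}\phi)(\xi_v(s))$ is a martingale with values in $[-1,1]$. The expected sum of its squared jumps is therefore at most one. Define
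$$Y_s=\sum_{a\in A}W_a(s\wedge\zeta_a)-\sum_{b\in B}W_b(s\wedge\zeta_b).$$
At most two tokens jump at once, so $\mathbb E(Y_t-Y_0)^2\le4k$.

If $a\in A$ and $b\in B$ are removed together, their joint contribution to $Y$ equals the jump of $W_a$ at that swap. On the event $\mathcal X$ of extinction by time $t$, it follows that
$$Y_t^2\le k\sum_{a\in A}\ \sum_{\substack{\text{swaps of }a\text{ by time }t\\ \text{with tokens from }B}}(\Delta W_a)^2.$$
Given the stirring, each token outside $A$ belongs to $B$ with probability $k/(n-k)$. Thus $\mathbb E[Y_t^2;\mathcal X]\le k^3/(n-k)\le2k$.

Since $Y_0$ is determined by $B$ and $\mathbb P(\mathcal X\mid B)\ge\frac12$,
$$\tfrac12\mathbb EY_0^2\le\mathbb E[Y_0^2;\mathcal X]\le2\cdot4k+2\cdot2k=12k.$$
Also $\mathbb EY_0=\frac n{n-k}\langle\phi,E_t1_A\rangle$. Maximizing over $\phi$ proves (9).

Any set $S$ can be split into at most $3\sqrt{|S|}$ parts of size at most $\sqrt{|S|}$. Hence $\|E_t1_S\|_1\le15|S|^{3/4}$. If $f\ge0$ and $\|f\|_{5/4}\le1$, its $i$th largest entry $f_i^*$ is at most $i^{-4/5}$. Decomposing $f$ into level sets gives
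$$\|E_tf\|_1\le15\sum_if_i^*\big(i^{3/4}-(i-1)^{3/4}\big)\le15\sum_ii^{-21/20}.$$
Therefore $\|E_t\|_{5/4\to1}\lesssim1$, and by symmetry $\|E_t\|_{\infty\to5}\lesssim1$. The Riesz–Thorin theorem gives $\|E_t\|_{p\to q}\lesssim1$ whenever $1/q=1/p+1/5$ and $0\le1/p\le4/5$. Composing five such bounds, we get $\|E_{5t}\|_{\infty\to1}\le C$ for an absolute $C$.

Finally, coupling two walks at their meeting time gives $\|E_s\|_{1\to1}\le2M/s$. Hence $t_{\rm avg}\le5t+4CM\lesssim T^*$. ∎

We can now state the main result for static networks.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every network and every $K\ge2$,*
$$c\,(t_{\rm avg}+t_{\rm coal})\le T_K\le C(K-1)(t_{\rm avg}+t_{\rm coal}).$$

*Proof.* For large $n$, Lemmas 8, 7 and 2 give
$$T^*\asymp T^*+t_{\rm avg}\asymp\Sigma+t_{\rm avg}\asymp T^\circ+t_{\rm avg}\asymp t_{\rm coal}+t_{\rm avg}.$$
For bounded $n$, Lemma 2 gives $T^*\asymp M\asymp t_{\rm coal}$, and Lemma 8 gives the same conclusion. Now apply Lemma 1. ∎

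**Remark 1.** Theorem 3 of the version of [1] considered here also asserts $\bar T\ge H/2$, where $\bar T$ is the worst-case expected time for two tokens to swap. That inequality relies on symmetry of hitting times and fails in general. On a clique with one pendant vertex, $H\ge(n-1)m$. Consider the function equal to $2m$ when both tokens are in the clique, $3m$ when one is at the pendant vertex, and $0$ after they swap. Its drift before the swap is at most $-1$, so $\bar T\le3m$. Our proofs do not use that inequality.

## IV. Convergence Time over Time-Varying Networks

**Assumption 1.** Step $t$ uses a connected network $\mathcal G(t)$ on $V$, and the sequence of networks is fixed before the process starts.

Lemma 3 is a continuous-time statement and does not apply directly to such a sequence. We use it to bound matrix norms for each network separately. Those bounds can then be multiplied along the sequence.

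For $1\le k\le n/2$, let $\Omega_k$ be the set of ordered pairs $(A,B)$ of disjoint $k$-sets. Then $|\Omega_k|\le(en/k)^{2k}$. Define a matrix $Q$ on $\Omega_k$ by one step of a given network: if the selected edge joins $A$ to $B$, the chain is killed, and otherwise the contents of its endpoints are swapped. The matrix $Q$ is symmetric, nonnegative and substochastic, and $u_t=e^{-t(I-Q)}\mathbf 1$.

**Lemma 9.** *For every network, $\|Q\|\le e^{-k\gamma/384}$, where $\gamma=\min\{\lambda,k/H\}$.*

*Proof.* Put $\|\phi\|_*^2=\langle\phi,(L+\lambda I)\phi\rangle$. For $B\subseteq V$, let $\phi_B$ minimize $\|\phi\|_*$ subject to $\phi=1$ on $B$, and set $c(B)=\|\phi_B\|_*^2/n$. The function $c$ is nondecreasing, with $c(\emptyset)=0$ and $c(B)\le\lambda$. Write $\bar h$ for the mean of a function $h$.

Suppose $h$ vanishes on $B$. Then $n\bar h^2c(B)\le\|\bar h-h\|_*^2\le2\langle h,Lh\rangle$, and $c(B)\|h-\bar h\|^2\le\langle h,Lh\rangle$. Adding these gives
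$$c(B)\|h\|^2\le3\langle h,Lh\rangle.\tag{10}$$

Next, define the nonnegative function $w_B(v)=c(B)+k\,[c(B\cup\{v\})-c(B)]$. We claim that $w_B\ge\gamma/8$ on a set $U$ of at least $n/2$ vertices. This is clear if $c(B)\ge\lambda/8$. Otherwise $\|\phi_B\|^2<n/8$, so $U=\{\phi_B\le\frac12\}$ has at least $n/2$ elements. By (2), $(L+\lambda I)^{-1}_{vv}\le2H/n$, so every $\psi$ satisfies $\psi(v)^2\le(2H/n)\|\psi\|_*^2$. The minimizer $\phi_B$ is $*$-orthogonal to all functions vanishing on $B$. Thus, for $v\in U$,
$$c(B\cup\{v\})-c(B)=\tfrac1n\|\phi_{B\cup\{v\}}-\phi_B\|_*^2\ge\frac1{8H},$$
which proves the claim.

For any $h$, we have $n\bar h^2\le4\|h1_U\|^2+4\|h-\bar h\|^2$. It follows that
$$\gamma\|h\|^2\le32\langle h,w_Bh\rangle+5\langle h,Lh\rangle.\tag{11}$$

Now let $f(a_1,\dots,a_k,b_1,\dots,b_k)$ be a function on $V^{2k}$ that vanishes whenever some $a_i$ equals some $b_j$. Let $\mathcal E_a$ and $\mathcal E_b$ be the sums of its quadratic forms for $L$ in the $a$-coordinates and the $b$-coordinates. Put $B_j=\{b_1,\dots,b_j\}$.

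Apply (11) in coordinate $b_j$ with $B=B_{j-1}$, and sum over $j$. We have $\sum_jw_{B_{j-1}}(b_j)\le2k\,c(B_k)$. Applying (10) in each coordinate $a_i$ then gives
$$k\gamma\|f\|^2\le64k\langle f,c(B_k)f\rangle+5\mathcal E_b\le192(\mathcal E_a+\mathcal E_b).$$
So $2k$ independent walks, killed at a meeting between the two groups, have decay rate at least $k\gamma/192$. By Lemma 3(c), $\|u_t\|^2\le n^{2k}e^{-tk\gamma/192}$. Pair $u_t$ with a nonnegative Perron vector of $Q$ and let $t\to\infty$. This gives $1-\|Q\|\ge k\gamma/384$. ∎

**Lemma 10.** *Let $R\ge1$ and $W\subseteq\Omega_k$, with $|W|\le2(32R)^{-2k}|\Omega_k|$. Then the principal submatrix $Q_W$ satisfies $\|Q_W\|\le e^{-kR/H}$.*

*Proof.* Put $t=H/R$. From $e^{-x}\le1/x$ and (2), we get $P_t(v,v)\le1/n+L^+_{vv}/t\le2R/n$. Since $P_t$ is positive semidefinite, all its entries satisfy this bound. By Lemma 3(a), every entry of $e^{-t(I-Q)}$ is at most $(4kR/n)^{2k}\le(4eR)^{2k}/|\Omega_k|$.

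The entries of $e^{-t(I-Q_W)}$ are no larger, so its row sums are at most $2(e/8)^{2k}\le e^{-k}$. For nonempty $W$, this gives $t(1-\|Q_W\|)\ge k$. ∎

**Theorem 2.** *Under Assumption 1, put $H=\sup_tH(\mathcal G(t))$ and $\lambda=\inf_t\lambda(\mathcal G(t))$, and suppose $H<\infty$. From any profile of range at most $K\ge2$, the expected convergence time is at most*
$$C(K-1)\Big(H+\frac{\ln n}{\lambda}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* By Lemma 1, it suffices to treat balanced profiles and arbitrary starting times. Let $N$ be the number of live tokens of each sign. By (2), $\lambda H\ge1$. Let $k_*$ be the largest power of two not exceeding $\min\{\lambda H,n/2\}$. For $k\le k_*$, Lemma 9 gives $\|Q(t)\|\le e^{-k^2/(384H)}$ at every step $t$.

*Reaching $N<2k_*$.* If $2k_*>n/2$, this holds from the start. Otherwise $2k_*>\lambda H$. Take $k=k_*$. A union bound over $\Omega_k$ shows that, after $r$ steps,
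$$\mathbb P(N\ge k)\le\mathbf 1^TQ(t)\cdots Q(t+r-1)\mathbf 1\le n^{2k}e^{-rk\lambda/768}.$$
This is at most $\frac12$ for some $r=O(\lambda^{-1}\ln n)$. The estimate holds from any state and starting time, so this phase has expected length $O(\lambda^{-1}\ln n)$.

*From $N<2k$ to $N<k$, for a power of two $k\le k_*$.* Fix $k$ live tokens of each sign. Let $f$ be the density of the resulting killed chain with respect to the uniform probability measure on $\Omega_k$. In the rest of the proof, norms of functions use that measure. Always $\|f\|_1\le1$, and initially $\|f\|_2\le(en/k)^k$.

Fix $R\ge1$ and $a=(32R)^{2k}$. For one step $f'=Q(t)f$, the set $W=\{f>a\}\cup\{f'>a\}$ has measure at most $2/a$. Since $Q(t)$ is substochastic,
$$(f'-a)_+\le1_W\,Q(t)\,1_W(f-a)_+.$$
By Lemma 10, each step multiplies $\|(f-a)_+\|_2$ by at most $e^{-kR/H}$. Moreover, $\|f\|_2\le\|(f-a)_+\|_2+\sqrt a$. So if $\|f\|_2\le2(64R)^k$, then $\lceil2H/R\rceil$ steps later $\|f\|_2\le2(32R)^k$.

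Use this for the powers of two $R$ in $[k,n]$, in decreasing order. Since $H\ge n/4$, rounding costs only a constant factor. After $O(H/k)$ steps, we have $\|f\|_2\le2(32k)^k$. After a further $\lceil384(H/k)\ln(2048k)\rceil$ steps, Lemma 9 gives
$$\|f\|_1\le\|f\|_2\le2\cdot64^{-k}\le\tfrac12\,16^{-k}.$$
There are at most $16^k$ choices of the two sets of tokens. Hence $N<k$ with probability at least $\frac12$, and this phase has expected length $O(H\ln(2k)/k)$.

The sum of these lengths over $k=k_*,k_*/2,\dots,1$ is $O(H)$. ∎

**Corollary 1.** *Let the initial range be bounded, and let the connected graphs be fixed in advance.*

*(a) The unbiased protocol converges in expected time $O(nm_{\max}D_{\max}\ln n)$.*

*(b) The continuous-time protocol of [5], in which edge $\{u,v\}$ has rate $1/\max\{d(u),d(v)\}$ and the graph changes at integer times, converges in expected time $O(n^2\ln n)$.*

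*Proof.* For (a), use $1/\lambda\le H\le nm_{\max}D_{\max}$.

For (b), the Metropolis walk has hitting times $O(n^2)$ on every connected graph [16]. Apply Theorem 2 with time steps of length $h$ and with $p_e$ equal to $h$ times the rate. The expected convergence time, in time units, is $O(n^2\ln n)$ uniformly for small $h$. As $h\to0$, the law of the profile at each fixed time converges to that of the continuous-time protocol. The consensus set is absorbing, so Fatou's lemma applied to the tail probabilities gives the claim. ∎

**Remark 2.** Corollary 1 needs only the weaker bound $O(H\ln n)$. That bound follows from the union bound above with $k=1$, and a norm estimate of this kind for two walkers is already in [5]. Larger $k$ is what removes the logarithm from the hitting time.

## V. Conclusion

For bounded initial range, quantized consensus on a fixed connected network takes as long, up to constants, as the slower of linear averaging and coalescence. On predetermined sequences of connected networks it takes $O(H+\lambda^{-1}\ln n)$ steps. Both results allow nonuniform edge probabilities, a direction proposed in [1]. The exact dependence on a growing initial range, and the exact order for an individual time-varying sequence, are not settled here.

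## Appendix I. Proof of Lemma 3

We first prove a version of Liggett's inequality [11, Ch. VIII] with moving traps. Let $\mathcal T_s\subseteq V$ be deterministic and right-continuous, with finitely many changes in $[0,t]$, and let $\psi\ge0$. For a walk $\xi$, put
$$h_s(v)=\mathbb E\big[\psi(\xi_t);\ \xi_r\notin\mathcal T_r\text{ for }s\le r\le t\ \big|\ \xi_s=v\big].$$
We claim that
$$\mathbb E\Big[\prod_{v\in S_t}\psi(v);\ S_r\cap\mathcal T_r=\emptyset\text{ for }r\le t\Big]\le\prod_{v\in S}h_0(v).\tag{12}$$

The function $h_s$ vanishes on $\mathcal T_s$. Between changes of the trap, it satisfies $\partial_sh_s=Lh_s$ outside $\mathcal T_s$. Let $\mathcal A$ be the generator of the set process $S_s$. For $S$ disjoint from $\mathcal T_s$, the terms from edges leaving $S$ cancel, and
$$(\partial_s+\mathcal A)\prod_{v\in S}h_s(v)=-\sum_{\{u,v\}\subseteq S}p_{uv}\big(h_s(u)-h_s(v)\big)^2\prod_{w\in S\setminus\{u,v\}}h_s(w)\le0.$$
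Here $p_{uv}=0$ for nonadjacent vertices. At a change of the trap, $h_{s-}=h_s$ outside $\mathcal T_{s-}$. Thus $\prod_{v\in S_s}h_s(v)$, set to zero once the trap is hit, is a supermartingale. This proves (12).

(a) Take no traps and $\psi=1_U$. The equality holds because the kernel of the set process on sets of size $|S|$ is symmetric.

(b) Gurvits's inequality [12] states that every nonnegative $i\times i$ matrix $G$ satisfies
$$\operatorname{per}G\ge\frac{i!}{i^i}\,\inf_{\psi>0}\frac{\prod_a(G\psi)_a}{\prod_b\psi_b}.$$
Let $G=(P_t(u,v))_{u\in S,v\in S'}$. By (12), with no traps and $\psi$ supported on $S'$, the infimum is at least $\mathbb P(S_t=S')$. Now use $i!/i^i\ge e^{-i}$.

(c) Run the tokens from $A$ and $B$ with swaps between the two groups suppressed. Let $\Gamma$ be the integral over $[0,t]$ of the total weight of edges joining the groups. Then $u_t(A,B)=\mathbb Ee^{-\Gamma}$, so $u_t(A,B)^2\le\mathbb Ee^{-2\Gamma}$.

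The right side is the probability that two independent set processes, started from $A$ and $B$, stay disjoint during $[0,t]$. Condition on the second and apply (12) with $\psi=1$. Replacing the first process by independent walks can only increase this probability. Condition on those walks and replace the second process in the same way. The result is $\tilde u_t(A,B)$. ∎

## Appendix II. Tight Bounds for Simple Networks

Let $\phi$ be a unit eigenvector of $L$ for $\lambda$. By (2), $\phi(v)^2\le\lambda L^+_{vv}\le\lambda H/n$. Also $e^{-\lambda t_{\rm avg}}=\langle\phi,E_{t_{\rm avg}}\phi\rangle\le\frac12\|\phi\|_\infty^2$, and $\|E_t\|_{\infty\to1}\le ne^{-\lambda t}$. Therefore
$$\frac1\lambda\ln\frac{2n}{\lambda H}\le t_{\rm avg}\le\frac{\ln(2n)}\lambda.\tag{13}$$

*Sharpness of Theorem 2.* Considering the cases $\lambda H\le\sqrt n$ and $\lambda H>\sqrt n$ in (13) gives $H+\lambda^{-1}\ln n\asymp H+t_{\rm avg}$. For the unbiased protocol on a vertex-transitive graph, $M=H/2$ [15, Ch. 14]. Theorems 1 and 2 then give $T_2\asymp H+\lambda^{-1}\ln n$. Thus, for bounded range, any predetermined switching among such graphs is at most a constant factor slower than the slowest of them held fixed.

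*Sharpness of Corollary 1.* Join two connected graphs, each with at least $n/3$ vertices, by a path of length $\ell\ge D/3$. Take the test function that equals $0$ on one graph, equals $1$ on the other, and is linear along the path. For the unbiased protocol it gives $\lambda\le6/(nm\ell)\le18/(nmD)$, and hence $\lambda H\le18$. By (13) and Theorem 1, $T_2\asymp nmD\ln n$. The same computation for the path with Metropolis rates gives order $n^2\ln n$ in continuous time.

*Both terms of Theorem 1 are needed.* Consider the unbiased protocol. On the path, $t_{\rm avg}\asymp n^3\ln n$, while $t_{\rm coal}\lesssim H\le n^3$ by [9]. On the complete graph, $t_{\rm avg}\lesssim n\ln n$, while $t_{\rm coal}\ge M=n(n-1)/4$.
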